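# Colors Are Enough: Finite Controllability up to Auxiliary Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule set is not finitely controllable if its chase cannot be folded onto a finite structure without making a false query true. Loop-free tournaments of unbounded size are the standard example. We show that an effective form of this coloring obstruction is the only obstruction, provided that data and queries use disjoint signatures and that the rules may be replaced by equivalent ones with auxiliary predicates. An ontology is defined by a finite, finitely controllable set of existential rules if and only if it is decidable and one can compute a finite coloring refuting each of its non-consequences. The rule set we build is finitely controllable even on instances and queries that use its auxiliary predicates. In the same setting, we determine all pairs of entailment relations, one unrestricted and one finite, that a finite rule set can have on conjunctive queries. They are exactly the pairs that a finite first-order theory can have.

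## 1 Introduction

Ontology-based query answering (OBQA) asks whether a conjunctive query follows from a database and a set of constraints. The constraints are often *existential rules*, that is, sentences $\forall \bar x,\bar y\; B(\bar x,\bar y)\to\exists\bar z\;H(\bar y,\bar z)$ where $B$ and $H$ are conjunctions of atoms. Applying the rules exhaustively yields the *chase*, a possibly infinite model that satisfies exactly the entailed queries.

**OBQA in the finite.** One may instead ask whether the query holds in all *finite* models. A rule set is *finitely controllable* (fc) if the two problems always have the same answer. Query answering is then decidable, since one can search for a proof and for a finite countermodel in parallel. Inclusion dependencies [16], guarded rules [2] and sticky rules [9] are fc. Gogacz and Marcinkowski [8] conjectured that all rule sets of bounded derivation depth (bdd) are fc.

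**Obstructions to finite controllability.** As a step towards that conjecture, Larroque, Ostropolski-Nalewaja and Thomazo [12] excluded one reason for which finite controllability can fail. It appears in the following classical example.

**Example 1.** Take the rules $E(x,y)\to\exists z\,E(y,z)$ and $E(x,y)\wedge E(y,z)\to E(x,z)$, and the database $\{E(a,b)\}$. The chase contains arbitrarily large tournaments and no loop. All its finite homomorphic images have a loop, so $\exists x\,E(x,x)$ is entailed in the finite only.

They prove that this cannot happen for bdd rule sets. They also conjecture that a loop-free chase of a bdd rule set is finitely colorable, and they point out that obstructions of a different kind might exist. For rule sets in general, a failure of a different kind was found recently.

**Example 2** ([14]). The rules
$$E(x,y)\to\exists z\,E(y,z),\qquad E(x,y)\to S(y,y),\qquad S(y,y')\wedge E(x,y)\wedge E(x',y')\to S(x,x')$$
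are not fc. Yet every database has a universal model that consists of a finite part with infinite $E$-paths attached, each path element carrying an $S$-loop. Bend each path, after more than $k$ steps, into a cycle of length more than $k$. The resulting finite structure satisfies no new query with at most $k$ atoms. It merely fails to satisfy the rules.

These two failures differ in nature. The first is forced by the query answers themselves, so no other choice of rules can avoid it. The second might be an accident of the chosen rules. We determine which failures are of which kind.

**Contributions.** Fix disjoint finite signatures $\sigma$ for data and $\tau$ for queries. An *ontology* specifies the answers to all $\tau$-queries on all $\sigma$-databases. A rule set, possibly with further predicates, *defines* the ontology if it gives those answers. A *coloring* is a homomorphism from the universal model of a database to a finite structure, which need not satisfy any rules. An ontology is *effectively colorable* if it is decidable and, for each non-entailed query, one can compute a coloring in which the query is still false. Formal definitions are in Section 2.

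**Theorem 1.** *An ontology over disjoint finite signatures $\sigma,\tau$ is defined by a finite, finitely controllable set of existential rules, possibly with auxiliary predicates, if and only if it is effectively colorable.*

Finite controllability is meant here in the full sense: it holds for all finite instances and all conjunctive queries, including those that mention auxiliary predicates. Thus the failure in Example 2 can be removed, while the one in Example 1 cannot.

The same construction describes every way in which finite and unrestricted reasoning can differ. Write $\mathrm{Ent}(T)$ and $\mathrm{Fin}(T)$ for the ontologies that a theory $T$ yields over all models and over finite models. Write $\mathrm{Th}(\mathcal K)$ for the ontology of answers valid in a class $\mathcal K$ of structures.

**Theorem 2.** *For ontologies $O\subseteq O'$ over disjoint finite signatures $\sigma,\tau$, the following are equivalent.*

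1. *$O=\mathrm{Ent}(T)$ and $O'=\mathrm{Fin}(T)$ for some finite first-order theory $T$.*
2. *$O=\mathrm{Ent}(\mathcal R)$ and $O'=\mathrm{Fin}(\mathcal R)$ for some finite set $\mathcal R$ of existential rules.*
3. *$O$ is recursively enumerable (r.e.), and $O'=\mathrm{Th}(\mathcal K)$ for some r.e. set $\mathcal K$ of finite structures.*

We also show that effectivity cannot be dropped from Theorem 1. For rule sets of finite cliquewidth it is automatic, and there the tournaments of [12] are the only unavoidable reason for the loop query to be entailed in the finite alone.

Theorem 1 concerns the existence of an fc presentation. It does not say that a given presentation is fc, and we do not settle the conjectures of [8] and [12].

**Earlier work.** The expressive power of existential rules is well understood over unrestricted models, both for single queries [17] and for ontologies [18, 19]. Bourgaux et al. [3] capture the decidable homomorphism-closed Boolean queries by terminating rule sets. We know of no such characterization for the finite semantics or for finite controllability.

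Our colorings are close to the restricted dualities of [13]. Effective colorability is an analogue of effective residual finiteness, which Rauzy [15] identified as a necessary condition for embedding a group in a finitely presented residually finite group. We borrow two devices: terminating lists built with self-loops [4, 10], and flooding an unwanted part of the chase with all atoms [3, 10, 11].

**Organization of the paper.** Section 2 fixes notation. Section 3 reduces both theorems to one statement. Section 4 builds the rule set, and Section 5 proves the statement. Section 6 discusses the hypotheses and returns to tournaments.

## 2 Preliminaries

### 2.1 First-Order Logic and the Chase

An *instance* $I$ is a set of relational atoms, and $\mathrm{adom}(I)$ is its set of terms. Rules and conjunctive queries (CQs) contain no constants. Rule bodies may be empty, which we write as $\top$. Rule sets are finite unless stated otherwise.

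A CQ *with parameters in $I$* is a CQ whose answer variables have been replaced by terms of $I$. For such a query $q$ and a finite $I$, we write $I,T\models q$ if $T$ entails the universal closure of $I\to q$. In particular, there is no unique name assumption. We write $I,T\models_{\rm fin}q$ if that sentence holds in all finite models of $T$. A rule set $\mathcal R$ is *fc* if $\models$ and $\models_{\rm fin}$ agree for all finite instances and all CQs with parameters over its signature.

A *trigger* is a rule together with a match of its body. *Applying* it adds a copy of the head and *creates* a fresh term for each existential variable. Any instance obtained from $I$ by applying triggers maps homomorphically into every model of $I$ and $\mathcal R$.

We allow disjunctions and existential quantifiers in rule bodies. We also let a variable range over the terms that occur in an atom of a given finite signature. Each such rule abbreviates finitely many ordinary rules. A term satisfies $\mathsf{Data}$, and is a *data term*, if it occurs in a $\sigma$-atom.

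### 2.2 Ontologies and Colorings

A *database* is a finite $\sigma$-instance. A *question* is a pair $(D,q)$ of a database and a $\tau$-CQ with parameters in $D$. We identify it with the rule $D\to q$.

An *ontology* is a set of questions that contains every question it entails. We let $\mathrm{Ent}(T)$ be the set of questions entailed by $T$, and $\mathrm{Fin}(T)$ the set of those true in all finite models of $T$. For a class $\mathcal K$ of $(\sigma\cup\tau)$-structures, $\mathrm{Th}(\mathcal K)$ is the set of questions true in all its members. A theory $T$ *defines* $O$ if $\mathrm{Ent}(T)=O$.

Given an ontology $O$, let $U(D)$ be the result of applying each trigger of $O$ on $D$ once. As $\sigma$ and $\tau$ are disjoint, $U(D)$ is a universal model. Hence $(D,q)\in O$ if and only if $U(D)\models q$.

**Definition 3.** A *coloring* of $D$ is a finite $\tau$-structure $H$, with domain containing $\mathrm{adom}(D)$, into which the $\tau$-atoms of $U(D)$ map by a homomorphism fixing $\mathrm{adom}(D)$. It *refutes* $(D,q)$ if $H\not\models q$. The ontology $O$ is *effectively colorable* if it is decidable and some algorithm computes, for each question outside $O$, a coloring that refutes it.

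**Lemma 4.** *Let $O$ be an ontology and $D$ a database.*

1. *If $K\models O$, every homomorphism $D\to K$ extends to $U(D)$.*
2. *If $H$ is a coloring of $D$, then $D\cup H\models O$.*
3. *From a finite $K\models O$ that violates $(D,q)$, one can compute a coloring that refutes $(D,q)$.*

*Proof.* For (1), extend the homomorphism one trigger at a time. For (2), every trigger on $D\cup H$ is a trigger on $D$, and its output lies in $U(D)$. For (3), find $g\colon D\to K$ under which $q$ fails. Add each $a\in\mathrm{adom}(D)$ to the $\tau$-part of $K$ as a twin of $g(a)$. The result is a coloring by (1). It refutes $q$, because collapsing the twins is a homomorphism to $K$. ∎

### 2.3 Datalog on Chains

The *chain* of length $n$ has domain $\{0,\dots,n\}$ and the obvious relations $\mathsf{Zero}$, $\mathsf{Succ}$ and $\mathsf{Last}$.

**Proposition 5.** *Let $X_n\subseteq\{0,\dots,n\}^r$ be computable in time polynomial in $n$. There is a Datalog program that, for every $n$, derives exactly $X_n$ on the chain of length $n$.*

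This is an instance of the theorem that Datalog with negated input predicates captures polynomial time on ordered structures [1, Chapter 17]. Negation is not needed, since the complements of the three input relations are Datalog-definable on chains.

## 3 The Main Result

Both theorems follow from the next statement.

**Theorem 6.** *Let $O$ be an r.e. ontology and $\mathcal K$ an r.e. set of finite structures satisfying $O$. There is a finite rule set $\mathcal R$ such that:*

1. *$\mathrm{Ent}(\mathcal R)=O$;*
2. *$\mathrm{Fin}(\mathcal R)=\mathrm{Th}(\mathcal K)$;*
3. *if $\mathrm{Th}(\mathcal K)=O$, then $\mathcal R$ is fc.*

*Proof of Theorem 2.* Clearly (2) implies (1). Given $T$ as in (1), the set $\mathrm{Ent}(T)$ is r.e., and we can take for $\mathcal K$ the reducts of the finite models of $T$. Theorem 6 shows that (3) implies (2). ∎

*Proof of Theorem 1.* Suppose that an fc rule set defines $O$. Then $O$ is decidable. For a question outside $O$, search for a finite countermodel and apply Lemma 4(3).

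Conversely, let $O$ be effectively colorable. For each $(D,q)\notin O$, compute a refuting coloring $H$ and put $D\cup H$ into $\mathcal K$. This set is r.e., and $\mathrm{Th}(\mathcal K)=O$ by Lemma 4(2). Apply Theorem 6. ∎

**The idea.** The rules build an infinite tower of stages $0,1,2,\dots$ Stage $n$ computes a finite *seed*, which is a part of $U(D)$, and a finite *filter*, into which $U(D)$ maps. It outputs its seed together with the product of its filter and the output of stage $n+1$. Queries read the output of stage $0$.

Every seed survives every filter, so the right queries are entailed. A finite model must close the tower with a cycle, and a stage on a cycle outputs everything. This excess is cut down by the filters below it, each of which comes from a member of $\mathcal K$. The model is free to close the tower just above a filter of its choice.

Two difficulties remain. A filter must be computed by monotone rules from a database that is not known in advance. Also, an arbitrary instance may contain corrupted pieces of the machinery, and a query may inspect the machinery.

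## 4 Building the Rule Set

Fix $O$ and $\mathcal K$ as in Theorem 6. Rules are preserved under direct products. We may therefore assume that $\mathcal K$ is closed under finite products, including the one-point structure in which all atoms hold.

Choose a sequence $(\rho_n,K_n)_{n\ge0}$, where $\rho_n$ is a rule of $O$ or the empty rule and $K_n\in\mathcal K$, such that:

- every such pair occurs infinitely often, up to isomorphism;
- the variables of $\rho_n$ and the elements of $K_n$ are numbers at most $n$, and $0$ is an element of $K_n$;
- $(\rho_n,K_n)$ is computable in time polynomial in $n$.

To obtain it, decode $n$ as a pair $(i,j)$ and run an enumeration of all pairs for $n$ steps. Take the $i$-th pair if it has appeared and fits. Otherwise take the empty rule and the one-point structure.

### 4.1 The Tower

The first three rules are
$$\top\to\exists t,t'\;\mathsf{Zero}(t)\wedge\mathsf{Succ}(t,t'),\qquad \mathsf{Succ}(t,t')\to\exists t''\;\mathsf{Succ}(t',t''),\qquad \top\to\exists t\;\mathsf{Succ}(t,t).\tag{T}$$

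A *stage* is a term with a $\mathsf{Succ}$-successor. A *$\mathsf{Zero}$-walk* is a $\mathsf{Succ}$-walk starting at a term that satisfies $\mathsf{Zero}$. All further auxiliary predicates are *local*: they take a stage as first argument, which we write as a superscript. Every further rule has a distinguished variable $t$, and a hidden body atom saying that $t$ is a stage.

$$\begin{aligned}
&\text{(S1)}&&\top\to\mathsf{Le}^t(t)\\
&\text{(S2)}&&\mathsf{Le}^t(c')\wedge\mathsf{Succ}(c,c')\to\mathsf{Le}^t(c)\\
&\text{(S3)}&&\mathsf{Zero}(c)\wedge\mathsf{Zero}(d)\wedge\mathsf{Le}^t(c)\wedge\mathsf{Le}^t(d)\to\mathsf{Eq}^t(c,d)\\
&\text{(S4)}&&\mathsf{Eq}^t(c,d)\wedge\mathsf{Succ}(c,c')\wedge\mathsf{Succ}(d,d')\wedge\mathsf{Le}^t(c')\wedge\mathsf{Le}^t(d')\to\mathsf{Eq}^t(c',d')\\
&\text{(S5)}&&\mathsf{Eq}^t(t,d)\wedge\mathsf{Succ}(d,d')\wedge\mathsf{Le}^t(d')\to\mathsf{Sink}^t\\
&\text{(S6)}&&\mathsf{Succ}(t,t')\wedge\mathsf{Le}^t(t')\to\mathsf{Sink}^t\\
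&\text{(S7)}&&\mathsf{Sink}^t\to\mathsf{Own}^t(t)\wedge X^t(\bar x)
\end{aligned}$$

Rule (S7) is present for every local predicate $X$ other than $\mathsf{Own}$, and $\bar x$ ranges over all terms. A stage is thus a *sink* if it lies on a cycle, or if it is the end of two $\mathsf{Zero}$-walks of different lengths. Note that (S7) does not flood $\mathsf{Own}$.

We write $\mathsf{Num}^t(c)$ for $\mathsf{Eq}^t(c,c)$ and call such a term $c$ a *numeral* of $t$. All rules from now on also have the hidden body atom $\mathsf{Num}^t(t)$. We omit the superscript when it is $t$.

### 4.2 Reading the Program

Apply Proposition 5 to the relations below. Make the resulting programs local, restrict their variables to numerals, and let $\mathsf{Last}$ hold for $t$.

| Predicate | Meaning on the chain of length $n$ |
|---|---|
| $\mathsf{Neq}(c,c')$ | $c\ne c'$ |
| $\mathsf{Out}(c)$ | $c$ is not an element of $K_n$ |
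| $\mathsf{NoK}_A(\bar c)$, for $A\in\sigma$ | $A(\bar c)$ does not hold in $K_n$ |
| $\mathsf{K}_P(\bar c)$, for $P\in\tau$ | $P(\bar c)$ holds in $K_n$ |
| $\mathsf{NoBody}_A(\bar c)$, for $A\in\sigma$ | $A(\bar c)$ is not a body atom of $\rho_n$ |
| $\mathsf{Head}_P(\bar c)$, for $P\in\tau$ | $P(\bar c)$ is a head atom of $\rho_n$ |
| $\mathsf{Univ}(c)$, $\mathsf{Exist}(c)$ | $c$ is a universal, resp. existential, variable of $\rho_n$ |

We also use a bounded quantifier in rule bodies. The formula $\forall c\,\theta(c,\bar u)$ stands for $\mathsf{All}_\theta(t,\bar u)$, where $\mathsf{All}_\theta$ is a new local predicate with the rules
$$\mathsf{Zero}(c)\wedge\theta(c,\bar u)\to\mathsf{All}_\theta(c,\bar u),\qquad \mathsf{All}_\theta(c,\bar u)\wedge\mathsf{Succ}(c,c')\wedge\theta(c',\bar u)\to\mathsf{All}_\theta(c',\bar u).$$
Here $c$ and $c'$ range over numerals. The quantifier says that $\theta$ holds along some $\mathsf{Zero}$-walk to $t$.

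### 4.3 Lists

We use two kinds of lists. Each is a list of entries $(k,v)$ with a key $k$ and a value $v$.

- In a list of kind 1, keys are numerals and values are data terms.
- In a list of kind 2, keys are lists of kind 1 and values are numerals.

From here on, variables are typed by hidden body atoms. The letter $a$ ranges over data terms, $c$ over numerals, and $\gamma$ over terms satisfying $\mathsf{List}_1$. The letter $f$ ranges over data terms and terms satisfying $\mathsf{List}_2$. Variables $x$ and $y$ are untyped. For $i=1,2$, with $\ell$, $k$ and $v$ ranging over lists, keys and values of kind $i$, we add:

$$\begin{aligned}
&\text{(L1)}&&\top\to\exists\ell\;\mathsf{Nil}_i(\ell)\wedge\mathsf{List}_i(\ell)\\
&\text{(L2)}&&\top\to\exists\ell'\;\mathsf{Add}_i(\ell,k,v,\ell')\wedge\mathsf{Add}_i(\ell',k,v,\ell')\wedge\mathsf{List}_i(\ell')\\
&\text{(L3)}&&\mathsf{Add}_i(\ell,k,v,\ell')\wedge\mathsf{Add}_i(\ell,k',v',\ell)\to\mathsf{Add}_i(\ell',k',v',\ell')\\
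&\text{(L4)}&&\mathsf{Nil}_i(\ell)\to\mathsf{Miss}_i(\ell,k)\\
&\text{(L5)}&&\mathsf{Add}_i(\ell,k',v,\ell')\wedge\mathsf{Miss}_i(\ell,k)\wedge\mathsf{Clash}_i(k,k')\to\mathsf{Miss}_i(\ell',k)\\
&\text{(L6)}&&\mathsf{Add}_i(\ell,k,v,\ell')\wedge\mathsf{Miss}_i(\ell,k)\to\mathsf{Get}_i(\ell',k,v)\\
&\text{(L7)}&&\mathsf{Add}_i(\ell,k',v',\ell')\wedge\mathsf{Get}_i(\ell,k,v)\to\mathsf{Get}_i(\ell',k,v)
\end{aligned}$$

We abbreviate $\mathsf{Add}_1(\gamma,c,a,\gamma)$ by $\mathsf{In}(\gamma,c,a)$. The formula $\mathsf{Clash}_1$ is $\mathsf{Neq}$, and $\mathsf{Clash}_2(\gamma,\gamma')$ is
$$\exists a,c,c'\;\;\mathsf{In}(\gamma,c,a)\wedge\mathsf{In}(\gamma',c',a)\wedge\mathsf{Neq}(c,c').$$
Self-loops record the entries of a list, and $\mathsf{Get}_i$ looks up the first applicable entry.

### 4.4 Seeds and Filters

The output of a stage consists of its $\mathsf J_P$-atoms, for $P\in\tau$. The predicate $\mathsf{Own}$ marks the terms that the stage passes down. To build the seed, we read a list of kind 1 as an assignment of data terms to the variables of $\rho_n$.

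$$\begin{aligned}
&\text{(G1)}&&\top\to\exists x\;\mathsf{New}(\gamma,c,x)\wedge\mathsf{Own}(x)\\
&\text{(G2)}&&\textstyle\bigwedge_{A\in\sigma}\forall\bar c\,\big(\mathsf{NoBody}_A(\bar c)\vee\exists\bar a\,(A(\bar a)\wedge\bigwedge_i\mathsf{Get}_1(\gamma,c_i,a_i))\big)\to\mathsf{Match}(\gamma)\\
&\text{(G3)}&&\textstyle\mathsf{Match}(\gamma)\wedge\mathsf{Head}_P(\bar c)\wedge\bigwedge_i\mathsf{Den}(\gamma,c_i,x_i)\to\mathsf J_P(\bar x)
\end{aligned}$$

Here $\mathsf{Den}(\gamma,c,x)$ abbreviates $(\mathsf{Univ}(c)\wedge\mathsf{Get}_1(\gamma,c,x))\vee(\mathsf{Exist}(c)\wedge\mathsf{New}(\gamma,c,x))$.

To build the filter, we read a list of kind 1 as a condition on an unknown homomorphism $g\colon D\to K_n$. The entry $(c,a)$ demands that $g(a)=c$. A list of kind 2 is then a decision list that computes an element of $K_n$ from $g$. Let $\mathsf{Val}(\gamma,f,c)$ abbreviate $\mathsf{Get}_2(f,\gamma,c)\vee\mathsf{In}(\gamma,c,f)$. For $P\in\tau$ and $A\in\sigma$, we add:

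$$\begin{aligned}
&\text{(F1)}&&\textstyle\mathsf K_P(\bar c)\wedge\bigwedge_i\mathsf{Val}(\gamma,f_i,c_i)\to\mathsf{Ok}_P(\gamma,\bar f)\\
&\text{(F2)}&&\textstyle A(\bar a)\wedge\mathsf{NoK}_A(\bar c)\wedge\bigwedge_i\mathsf{In}(\gamma,c_i,a_i)\to\mathsf{Ok}_P(\gamma,\bar f)\\
&\text{(F3)}&&\forall c\,\big(\mathsf{Out}(c)\vee\exists\gamma'\,(\mathsf{Add}_1(\gamma,c,a,\gamma')\wedge\mathsf{Ok}_P(\gamma',\bar f))\big)\to\mathsf{Ok}_P(\gamma,\bar f)\\
&\text{(F4)}&&\mathsf{Nil}_1(\gamma)\wedge\mathsf{Ok}_P(\gamma,\bar f)\to\mathsf F_P(\bar f)
\end{aligned}$$

Rule (F3) is a case distinction on the value of $g(a)$.

### 4.5 Descending the Tower

The last rules form the product with the filter and produce the answers.

$$\begin{aligned}
&\text{(D1)}&&\top\to\mathsf{Own}^t(a)\wedge\mathsf{Child}^t(a,a,a)\\
&\text{(D2)}&&\mathsf{Succ}(t,t')\wedge\mathsf{Own}^{t'}(x)\to\exists y\;\mathsf{Child}^t(x,f,y)\wedge\mathsf{Own}^t(y)\\
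&\text{(D3)}&&\textstyle\mathsf{Succ}(t,t')\wedge\mathsf J^{t'}_P(\bar x)\wedge\mathsf F^t_P(\bar f)\wedge\bigwedge_i\mathsf{Child}^t(x_i,f_i,y_i)\to\mathsf J^t_P(\bar y)\\
&\text{(D4)}&&\mathsf{Zero}(t)\wedge\mathsf J^t_P(\bar x)\to P(\bar x)
\end{aligned}$$

Let $\mathcal R$ consist of all the rules of this section. It is finite, and it derives no $\sigma$-atom. The *workspace rules* are all rules other than (T), (S7) and (D2)–(D4). At a stage $t$, they read only $\sigma$-atoms, the tower, and local atoms of $t$. They never read $\mathsf{Own}$, $\mathsf{Child}$ or $\mathsf J_P$.

## 5 Proving Theorem 6

### 5.1 What Holds in Every Model

Fix a question $(D,q)$, a model $N$ of $\mathcal R$, and a homomorphism $D\to N$. We use the same names for the terms of $D$ and for their images. We say that $q$ *reaches* a stage $t$ if it has a match in the $\mathsf J^t$-atoms of $N$ that fixes the parameters and sends the other variables to terms satisfying $\mathsf{Own}^t$.

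**Lemma 7.** *Let $\mathsf{Succ}(t,t')$ hold in $N$, and let $t$ be the end of a $\mathsf{Zero}$-walk of length $n$.*

1. *If $t$ is a sink, or if $\rho_n$ is the question $(D,q)$, then $q$ reaches $t$.*
2. *If $q$ reaches $t'$ and $K_n$ satisfies $(D,q)$, then $q$ reaches $t$.*

*Proof.* Identify each number $v\le n$ with the $v$-th term of the walk. These terms are numerals of $t$, and all the facts listed in Section 4.2 hold for them.

(1) At a sink, send all existential variables to $t$. In the other case, use (L1) and (L2) to obtain a list $\gamma$ pairing each universal variable of $\rho_n$ with the corresponding term of $D$. Rules (L4)–(L7) give the corresponding $\mathsf{Get}_1$-atoms, so (G2) gives $\mathsf{Match}(\gamma)$. Rules (G1) and (G3) then give the match.

(2) Enumerate $\mathrm{adom}(D)$ as $a_1,\dots,a_m$. For each sequence $\kappa=\kappa_1\cdots\kappa_j$ of elements of $K_n$, with $j\le m$, choose a list $\gamma_\kappa$ as follows. The empty sequence gets a list satisfying $\mathsf{Nil}_1$. Any other $\gamma_\kappa$ is obtained by (L2), adding $(\kappa_j,a_j)$ to $\gamma_{\kappa_1\cdots\kappa_{j-1}}$. By (L3), $\mathsf{In}(\gamma_\kappa,\kappa_i,a_i)$ holds for all $i\le j$. View sequences of length $m$ as maps from $\mathrm{adom}(D)$ to $K_n$. The lists of any two distinct maps clash.

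Since $K_n$ satisfies $(D,q)$, each homomorphism $\kappa\colon D\to K_n$ extends to a match $\hat\kappa$ of $q$. For an existential variable $y$, let $f_y$ be a list of kind 2 built from the entries $(\gamma_\kappa,\hat\kappa(y))$, for all homomorphisms $\kappa$. For a parameter $a$, let $f_a=a$. In both cases, $\mathsf{Val}(\gamma_\kappa,f_u,\hat\kappa(u))$ holds for every homomorphism $\kappa$ and every term $u$ of $q$.

Take an atom $P(\bar u)$ of $q$, and let $\bar f$ be the corresponding tuple. Then $\mathsf{Ok}_P(\gamma_\kappa,\bar f)$ holds for every $\kappa$ of length $m$: by (F1) if $\kappa$ is a homomorphism, and by (F2) otherwise. By (F3) and downward induction, it holds for all shorter sequences. Hence (F4) gives $\mathsf F^t_P(\bar f)$.

Finally, let $h$ witness that $q$ reaches $t'$. Send each existential variable $y$ to a child of $h(y)$ and $f_y$ provided by (D2). Send each parameter to itself, as (D1) allows. By (D3), this shows that $q$ reaches $t$. ∎

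### 5.2 Canonical Models

Let $I$ be any finite instance over the signature of $\mathcal R$, and let $D$ be its $\sigma$-part. Add $\mathsf{Zero}(z)$ and $\mathsf{Succ}(\infty,\infty)$ for fresh terms $z$ and $\infty$. The *roots* are $z$ and the terms of $I$ that have a $\mathsf{Succ}$-predecessor. Attach to each root $r$ a *ray* $r=r_0,r_1,r_2,\dots$ of fresh terms linked by $\mathsf{Succ}$.

Call the result $I_\omega$. It satisfies (T), and it maps into every model of $I$ and $\mathcal R$. A *truncation* of $I_\omega$ cuts each ray after some term $r_{N_r}$, with $N_r\ge1$, and adds $\mathsf{Succ}(r_{N_r},r_{N_r})$. It is finite and also satisfies (T).

Let $I'$ be $I_\omega$ or a truncation, and close it under (S1)–(S6). Each stage then has finitely many numerals. A stage for which $\mathsf{Sink}$ does not hold is *proper*. No other rule can change which stages are proper, and $\mathsf{Succ}$ has no cycle through a proper stage.

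**Lemma 8.** *At a proper stage, finitely many applications suffice to satisfy all workspace rules.*

*Proof.* Apply a trigger of an existential rule only if its head is not yet satisfied, and close under the Datalog rules after each application. There are finitely many possible entries of kind 1.

Suppose that (L2) creates $\ell'$ from $\ell$ with entry $e$. Then $\ell'$ has a self-loop for $e$, and by (L3) it inherits all self-loops of $\ell$. A list with a self-loop for $e$ already satisfies the head of (L2) for $e$. So no entry is used twice along a chain of creations. Each list is extended at most once per entry, and only finitely many lists come from $I$ or from (L1).

Hence there are finitely many lists of kind 1, and so finitely many entries of kind 2. The same argument now applies to kind 2. The only other existential workspace rule is (G1), which has finitely many triggers. ∎

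We call the result the *workspace* of the stage. It does not depend on the part of a ray beyond the stage's successor. We use the same workspace for a stage in $I_\omega$ and in every truncation in which that stage is proper.

Define $M(I')$ as follows. Add all workspaces, and then apply every trigger of the following rules once:

- (D2) and (D3), at proper stages;
- (S7) and (D1), at sinks;
- (D4), at all stages.

**Lemma 9.** *$M(I')$ is a model of $\mathcal R$. It is finite if $I'$ is a truncation.*

*Proof.* All rules hold at proper stages by construction. At a sink $t$, all local atoms other than $\mathsf{Own}$-atoms hold. Every existential rule is satisfied there with $t$ as witness, and (D1) has been applied.

For finiteness, note that at a sink $t$ the predicate $\mathsf{Own}^t$ holds only for $t$, for data terms, and where $I$ says so. As $\mathsf{Succ}$ is acyclic on proper stages, induction from the top shows that (D2) creates finitely many terms. ∎

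Consider now a stage $t$ on a ray that is not a term of $I$ and is not a cut point $r_{N_r}$. The instance $I$ contains no local atom of $t$, so there are three cases.

- The stage is *dead* if no $\mathsf{Zero}$-walk ends in it. It is then proper and has no numerals, so it has no $\mathsf{Own}$- or $\mathsf J$-atoms.
- It is *ambiguous* if $\mathsf{Zero}$-walks of two different lengths end in it. It is then a sink.
- Otherwise it is *regular*. It is proper, and all $\mathsf{Zero}$-walks to it have the same length $n$, its *value*.

All such stages of one ray fall under the same case, so we use the same three words for rays.

At a regular stage of value $n$, each numeral $c$ has a unique distance $|c|$ from the terms satisfying $\mathsf{Zero}$. The map $c\mapsto|c|$ is a homomorphism to the chain of length $n$. Hence every derived atom from Section 4.2 is true of the numbers $|c|$. Also, if $\forall c\,\theta$ is derived, then for each $v\le n$ the formula $\theta$ holds for some numeral $c$ with $|c|=v$.

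**Lemma 10.** *Let $t$ be a regular stage of value $n$.*

1. *The $\mathsf J^t$-atoms derived by (G3) map to $U(D)$ by a homomorphism that fixes the data terms.*
2. *Every homomorphism $g\colon D\to K_n$ extends to a homomorphism $f\mapsto f(g)$ from the $\mathsf F^t$-atoms to $K_n$.*

*Proof.* Every list of $t$ was created by (L1) or (L2), so it denotes a sequence of entries. By induction, $\mathsf{Add}_i(\ell,k,v,\ell')$ holds only if $\ell'$ was created by appending $(k,v)$ to $\ell$, or if $\ell'=\ell$ and $(k,v)$ occurs in $\ell$.

(1) Let $\lambda_\gamma(v)$ be the value of the first entry $(c,a)$ of $\gamma$ with $|c|=v$, if there is one. Induction over (L4)–(L7) shows two facts:

- $\mathsf{Miss}_1(\gamma,c)$ implies that $\lambda_\gamma(|c|)$ is undefined;
- $\mathsf{Get}_1(\gamma,c,a)$ implies that $\lambda_\gamma(|c|)=a$.

In particular, (L6) never fires on a self-loop. So $\mathsf{Match}(\gamma)$ implies that $\lambda_\gamma$ matches the body of $\rho_n$ in $D$. For such $\gamma$ and an existential variable $|c|$, send the term $x$ with $\mathsf{New}(\gamma,c,x)$ to the term that this trigger creates for $|c|$ in $U(D)$. This map preserves the atoms derived by (G3).

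(2) Call $\gamma$ *true* if $g(a)=|c|$ for all its entries $(c,a)$. Two clashing lists are never both true. For a list $f$ of kind 2, take its first entry $(\gamma,c)$ with a true key, and put $f(g)=|c|$. If there is no such entry, or if $|c|$ is not an element of $K_n$, put $f(g)=0$. For a data term $a$, put $a(g)=g(a)$.

For true $\gamma$, induction over (L4)–(L7) again shows two facts:

- $\mathsf{Miss}_2(f,\gamma)$ implies that no entry of $f$ has a true key;
- $\mathsf{Get}_2(f,\gamma,c)$ implies that $f$ has an entry with a true key, and that the first one has a value $c'$ with $|c'|=|c|$.

We claim that if $\gamma$ is true and $\mathsf{Ok}_P(\gamma,\bar f)$ is derived, then $K_n\models P(\bar f(g))$. For (F1), this follows from the second fact. Rule (F2) cannot fire for a true $\gamma$, since $g$ is a homomorphism. For (F3), take the numeral $c$ with $|c|=g(a)$ given by the bounded quantifier. The atom $\mathsf{Out}(c)$ is false, so the rule used some $\gamma'$ with $\mathsf{Add}_1(\gamma,c,a,\gamma')$ and $\mathsf{Ok}_P(\gamma',\bar f)$. This $\gamma'$ is true, so the induction hypothesis applies.

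The empty list is true, so the claim gives the result by (F4). ∎

**Lemma 11.** *Let $t$ be a regular stage on the ray of $r$.*

1. *In $M(I_\omega)$, the $\mathsf J^t$-atoms map to $U(D)$ by a homomorphism that fixes the data terms.*
2. *Let $I'$ be a truncation in which $r_{N_r-1}$ has value $n$. Every homomorphism $g\colon D\to K_n$ extends to a homomorphism from the $\mathsf J^t$-atoms of $M(I')$ to $K_n$.*

*Proof.* We define one map for all regular stages of the ray. Only data terms and terms occurring in $\mathsf J$-atoms need an image.

For (1), map the terms created by (G1) as in Lemma 10(1). Map a term $y$ created with $\mathsf{Child}(x,f,y)$ to the image of $x$. Induction on derivations shows that the atoms derived by (D3) are preserved.

For (2), map the terms created by (G1) first to $U(D)$, and then to $K_n$ by Lemma 4(1). At the stage $r_{N_r-1}$, map $y$ with $\mathsf{Child}(x,f,y)$ to $f(g)$. This preserves the atoms derived by (D3) there, by Lemma 10(2). At lower stages, map $y$ to the image of $x$ as before. Both prescriptions are consistent with the atoms $\mathsf{Child}(a,a,a)$. ∎

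### 5.3 The Two Semantics

We prove items (1) and (2) of Theorem 6. Let $(D,q)$ be a question, and take $I=D$. The only ray is that of $z$, and it is regular. The $\tau$-atoms of a canonical model are exactly the copies of its $\mathsf J^z$-atoms.

**Unrestricted models.** If $(D,q)\notin O$, then $M(D_\omega)\not\models q$ by Lemma 11(1).

If $(D,q)\in O$, it equals $\rho_n$ for some $n$. Any model of $D$ and $\mathcal R$ has an infinite $\mathsf{Zero}$-walk $z_0,z_1,\dots$ By Lemma 7(1), $q$ reaches $z_n$. Every $K_j$ satisfies $O$, so $q$ reaches $z_0$ by Lemma 7(2). Rule (D4) then gives $q$.

**Finite models.** If $(D,q)\notin\mathrm{Th}(\mathcal K)$, there are $n$ and $g\colon D\to K_n$ under which $q$ fails. Truncate the ray with $N_z=n+1$. By Lemmas 9 and 11(2), we obtain a finite countermodel.

If $(D,q)\in\mathrm{Th}(\mathcal K)$, consider a finite model of $D$ and $\mathcal R$. Some term $z_m$ of an infinite $\mathsf{Zero}$-walk lies on a cycle, so it is a sink. By Lemma 7(1), $q$ reaches $z_m$. Every $K_j$ satisfies $(D,q)$, so $q$ reaches $z_0$ and holds in the model. ∎

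### 5.4 Finite Controllability on All Instances

We now prove item (3). Assume $\mathrm{Th}(\mathcal K)=O$. Fix an arbitrary finite instance $I$ with $\sigma$-part $D$, and an integer $k\ge1$. Put $C=M(I_\omega)$. Every CQ with parameters in $I$ that holds in $C$ is entailed by $I$ and $\mathcal R$. By Lemma 9, it therefore suffices to prove the following.

**Proposition 12.** *There is a truncation $I'$ such that every CQ with at most $k$ atoms and with parameters in $I$ that holds in $M(I')$ also holds in $C$.*

*Proof.* Give the stage $r_i$ *height* $i$, and give all stages outside the rays height $0$. A local atom or a $\mathsf{Succ}$-atom has the height of its first argument, if that argument is a stage. All other atoms have height $0$.

**Choosing the truncation.** Let $m$ be the number of stages of $I_\omega$ of height at most $k+1$. Let $\alpha$ be the largest arity in $\tau$, and put $b=k(\alpha+1)^m$.

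Up to renaming, there are finitely many questions $(D,p)\notin O$ in which $p$ has at most $b$ atoms. Each of them fails in some member of $\mathcal K$ under some homomorphism from $D$. Taking the product, we obtain $K\in\mathcal K$ and $g\colon D\to K$ with the following property:

$(*)$ if $p$ has at most $b$ atoms and holds in $K$ under $g$, then $(D,p)\in O$.

Cut every ray at some $N_r>k+1$. On each regular ray, choose $N_r$ so that the value $n$ of $r_{N_r-1}$ has $K_n\cong K$. This is possible because $K$ occurs infinitely often. Call the truncation $I'$, and put $M=M(I')$.

**Finding a gap.** Let $Q\subseteq M$ be the image of a match of a query with at most $k$ atoms. We construct a homomorphism $\pi\colon Q\to C$ that fixes $\mathrm{adom}(I)$. Choose $s\in\{1,\dots,k+1\}$ such that no atom of $Q$ has height $s$.

The instances $M$ and $C$ have the same sinks of height at most $s$. Call an atom *free* if it is a local atom, other than an $\mathsf{Own}$-atom, at such a sink, or if (D4) derives it at such a sink. A free atom holds in $C$ whichever terms of $C$ are substituted for its arguments other than the stage.

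**Tracing the low atoms.** Take the atoms of $Q$ that have height less than $s$ and are not free. Trace their derivations back through the applications of (D2)–(D4) at proper stages of height less than $s$. Each leaf of these derivations is of one of the following kinds:

1. an atom of $I'$ of height less than $s$, a workspace atom of a proper stage of height less than $s$, or an $\mathsf{Own}$-atom of a sink of height at most $s$;
2. a free atom;
3. an $\mathsf{Own}$- or $\mathsf J$-atom of a proper stage $r_s$.

The leaves of the first kind belong to $C$. We call those of the third kind *interface atoms*.

An atom derived at a stage $t$ by (D2) or (D3) depends on at most $\alpha+1$ atoms of successors of $t$. Indeed, it uses at most one $\mathsf J$-atom, and at most one $\mathsf{Own}$-atom for each $\mathsf{Child}$-atom involved. Since $\mathsf{Succ}$ is acyclic on proper stages, this unfolding has depth at most $m$. So there are at most $b$ interface atoms.

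**Moving the interface.** Interface atoms occur only on regular rays, because dead stages have no such atoms and ambiguous stages are sinks. Fix a regular ray. Apart from the stage itself, each term of its interface atoms is a data term or was created at $r_s$.

The $\mathsf J$-atoms among them form a $\tau$-CQ $p$ whose parameters are the data terms. By Lemma 11(2), $p$ holds in $K$ under $g$. By $(*)$, we have $(D,p)\in O$. So this question equals $\rho_n$ for arbitrarily large $n$, and Lemma 7, applied along the infinite ray, shows that $p$ reaches $r_s$ in $C$.

Send each remaining non-data term of these interface atoms to any term satisfying $\mathsf{Own}^{r_s}$ in $C$. Such a term exists by (G1). We have now mapped the interface atoms of this ray into $C$, fixing $r_s$ and the data terms. Different rays share only data terms here, so these maps combine.

**Replaying the derivations.** Let $\pi$ act in this way on the interface. Let it fix the terms of $I$, the stages of height at most $s$, and the workspace terms of proper stages of height less than $s$. Then $\pi$ sends every leaf into $C$, however it is extended to the remaining terms.

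As $C$ is a model of $\mathcal R$, we can replay the traced rule applications inside $C$, in their original order. This extends $\pi$ to the terms that they create. Send every other term to $\infty$. All atoms of $Q$ of height less than $s$ are now preserved, including the free ones.

**The high atoms.** Neither a stage of height more than $s$, nor a term created at such a stage, occurs in the traced derivations. All these terms are therefore sent to $\infty$. Consider an atom of $Q$ of height more than $s$.

- A $\mathsf{Succ}$-atom is sent to $\mathsf{Succ}(\infty,\infty)$.
- In an atom $\mathsf{Own}^t(x)$, the term $x$ is a data term, or $t$ itself, or was created at $t$. The image belongs to $C$ by (D1) or (S7).
- The image of any other local atom belongs to $C$ by (S7), because $\infty$ is a sink.

No atom of $Q$ has height $s$, so $\pi$ is a homomorphism. ∎

This completes the proof of Theorem 6.

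## 6 Discussion

### When Tournaments Are the Only Obstruction

A rule set $\mathcal R_0$ over $\tau$ is a *finite-cliquewidth set* if every finite instance has a universal model of finite cliquewidth [7]. Its ontology is obtained by taking for $\sigma$ a disjoint copy of $\tau$, and adding rules that copy the data into $\tau$. We use two published facts.

- Given a monadic second-order sentence and a number $n$, it is decidable whether the sentence has a model of cliquewidth at most $n$ [7].
- In a class of finite graphs of bounded cliquewidth, the chromatic number is bounded by a function of the clique number [5].

**Corollary 13.** *Let $O$ be the ontology of a finite-cliquewidth set $\mathcal R_0$, and let $E\in\tau$ be binary.*

1. *$O$ is defined by an fc rule set if and only if every question outside $O$ is refuted by some coloring.*
2. *There is a rule set $\mathcal R$ defining $O$ such that, for every database $D$, we have $D,\mathcal R\models_{\rm fin}\exists x\,E(x,x)$ if and only if the chase of $D$ under $\mathcal R_0$ contains an $E$-loop or arbitrarily large $E$-tournaments.*

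*Proof.* Let $\mathcal K$ be the set of all finite models of $O$. Take a finite structure $K$ with $\sigma$-part $D$. By Lemma 4 and compactness, $K\in\mathcal K$ if and only if some model of $D$ and $\mathcal R_0$ of finite cliquewidth maps to $K$, fixing $\mathrm{adom}(D)$. For fixed $K$, being a model with such a map is a monadic second-order property. Trying all widths in turn shows that $\mathcal K$ is r.e.

Let $\mathcal R$ be given by Theorem 6. By Lemma 4, $\mathrm{Fin}(\mathcal R)$ consists of the questions that no coloring refutes. Together with Theorem 1, this gives (1).

For (2), a loop or unbounded tournaments force a loop in every coloring. If neither is present, the $E$-graph of a universal model of finite cliquewidth has finite chromatic number, by [5] and compactness. Take a proper vertex coloring in which the data terms have distinct colors. On the set of colors, interpret $E$ as inequality and every other predicate of $\tau$ as the full relation. This is a coloring that refutes the loop query. ∎

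### Effectivity Is Needed

**Proposition 14.** *There is a decidable ontology, defined by a finite rule set, in which every non-consequence is refuted by a coloring, but which no fc rule set defines.*

*Proof.* Let $\sigma=\{\mathsf{Start},\mathsf{Next},\mathsf{End}\}$ and $\tau=\{E\}$. Suppose that the $n$-th Turing machine halts after $t$ steps. Let $G_n$ be the first finite graph whose girth and chromatic number both exceed $t$. Such a graph exists by [6]. Let $O$ be generated by rules stating that:

- there is a symmetric $E$-edge;
- a directed $\mathsf{Next}$-cycle yields an $E$-loop;
- a $\mathsf{Next}$-walk of length $n$ from $\mathsf{Start}$ to $\mathsf{End}$ yields a copy of $G_n$, if machine $n$ halts.

The heads of these rules contain no data terms, so no question with parameters belongs to $O$. The ontology is r.e., so a finite rule set defines it by Theorem 2. For a database with a cycle, $U(D)$ is equivalent to $D$ together with a loop. For any other database, only finitely many of the listed rules apply. In both cases there is a finite universal model, and its $\tau$-part refutes every non-consequence.

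To decide $O$, take an acyclic database and a connected Boolean query with $k$ variables. If the query maps to some $G_n$ with halting time $t\ge k$, its image is a forest, so it already maps to the symmetric edge. It therefore suffices to run the finitely many relevant machines for $k$ steps.

Finally, let $D$ be a $\mathsf{Next}$-path of length $n$ from $\mathsf{Start}$ to $\mathsf{End}$. The loop query is not entailed. If machine $n$ halts after $t$ steps, every coloring that refutes this query has more than $t$ elements. Computing such a coloring would decide the halting problem. So $O$ is not effectively colorable, and Theorem 1 applies. ∎

### Separating Data from Queries

The disjointness of $\sigma$ and $\tau$ cannot be dropped. Suppose that $\mathcal R$ agrees with $\mathcal R_0$ on all instances and all CQs with parameters over the signature of $\mathcal R_0$, with no renaming. Then $\mathcal R$ entails each rule of $\mathcal R_0$, so its finite models are models of $\mathcal R_0$. If $\mathcal R$ is fc, then so is $\mathcal R_0$. The rules of Example 2 therefore have no fc reformulation in this stricter sense.

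### Bounded Derivation Depth

Colorability was proposed in [12] as a step towards the conjecture that bdd implies fc. Theorem 1 locates that step precisely. Effective colorability of all bdd ontologies, for all queries and not only the loop, follows from the conjecture. It is equivalent to the weaker statement that every bdd ontology has some fc presentation. Passing from there to finite models of the original rules requires an argument specific to bdd, as Example 2 shows.
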